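# On Learning an Unbounded Gaussian Mean in the Presence of Finite-Valued Friction

Claude

*Autonomous unpublished manuscript*

## 1. Background

In Zhu's *friction model* [14], every Gaussian sample passes through the same known function $\phi$ before we see it. Zhu's algorithm for the mean rests on three assumptions: $\phi$ preserves a fixed fraction of the Kullback–Leibler divergence, $\phi$ takes boundedly many values, and the mean lies in a known interval.

The first two assumptions pull against each other. If $\phi$ takes finitely many values, the divergence from a fixed output distribution is bounded, whereas the divergence between Gaussians is not. A fixed fraction can therefore survive only within some radius of the true mean. This paper drops the third assumption and asks: **how large can that radius be when the friction takes $q$ values and the mean may lie anywhere?**

The closest results concern convex level sets. Fotakis, Kalavasis, Kontonis and Tzamos [5] introduced information preservation at a given mean, in total variation. Kalavasis, Mehrotra, Zampetakis, Zhou and Zhu [7] characterized the identifiable convex partitions of $\mathbb R^d$ and gave an efficient algorithm. Their characterization shows that $d+1$ values can identify the mean, and Zhang, Blum, Kaplan and Lu [13] showed that fewer values never do. These results give no bound that is uniform in the mean, and finitely many convex level sets cannot give one (Remark 1).

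In the quantization literature, Kar, Chen and Varshney [8] optimize a single binary quantizer over a bounded interval. Kipnis and Duchi [9] and Lau and Scarlett [10] let the quantizer change from sample to sample, which friction does not allow.

**Summary of Results.** We consider Gaussians on $\mathbb R^d$ with identity covariance, and radii $r(|\mu^*|)\in(0,1]$ that are nonincreasing in $|\mu^*|$. Some $q$-valued friction function preserves information up to this radius at every mean if and only if

$$\int_{\mathbb R^d} r(|x|)^{\,q-d-1}\,dx<\infty .$$

The same test determines how many samples are needed before an estimate with the parametric error can be certified (Theorem 6). Two consequences follow.

- Exactly $d+2$ values are needed for identifiability together with uniformly positive Fisher information (Corollary 13).
- In Linear Regression, one three-valued friction function achieves both for every full-rank design in every dimension (Proposition 15).

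Our constants depend on $d$, $q$ and the integral, and we do not optimize them.

The main work is the construction, which borrows several ideas. Winding a parameter through a bounded signal space goes back to Shannon [12], and curves on tori are used for this purpose in [3]. We also use the number-field lattices of Frolov cubature [6] and pulse-width modulation [1]. For $q=d+2$, our height function resembles Denjoy's insertion of summable gaps along an orbit [4]. Petrunin [11] studies a related geometric question, for tubes of constant thickness in large codimension. Here the thickness varies, the ambient space is bounded, and no dimension can be spared.

## 2. Friction Model and Problems

**Definition 1.** A *$q$-valued friction function* is a known Borel map $\phi:\mathbb R^d\to\{1,\dots,q\}$. We write $P_\mu$ for the law of $\phi(\mu+Z)$, where $Z\sim\mathcal N(0,I_d)$, and view it as a vector in $\mathbb R^q$. We call $\phi$ *identifiable* if $\mu\mapsto P_\mu$ is injective. Its *Fisher information* is

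$$\mathcal I(\mu)=\sum_i \frac{\nabla P_\mu(i)\,\nabla P_\mu(i)^{\top}}{P_\mu(i)},$$

where the sum is over level sets of positive measure.

### 2.1. Problem Setting 1 – Mean Estimation

We observe independent samples from $P_{\mu^*}$ and know no bound on $\mu^*$. The divergence between the unobserved Gaussians is $|\mu-\mu^*|^2/2$, so the following is a localized form of [14, Definition 13].

**Definition 2** (Information Preservation). A *profile* is a nonincreasing function $r:[0,\infty)\to(0,1]$. We say $\phi$ *preserves information up to $r$* if there is $\lambda>0$ such that

$$\mathrm{KL}(P_\mu\,\|\,P_{\mu^*})\ \ge\ \lambda\min\{|\mu-\mu^*|,\ r(|\mu^*|)\}^2\qquad\text{for all }\mu,\mu^*\in\mathbb R^d. \tag{2.1}$$

Without a bound on the mean, an estimator should be able to report that it needs more data.

**Definition 3** (Certified Estimation). We say $\phi$ *allows certified estimation with profile $r$* if there is a constant $C$ with the following property. For each $\varepsilon\in(0,1]$, some rule reads at most $C/\varepsilon^2$ samples and then either returns a point or abstains. For every $\mu^*\in\mathbb R^d$:

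1. it returns a point farther than $\varepsilon$ from $\mu^*$ with probability at most $1/10$;
2. if $\varepsilon\le r(|\mu^*|)$, it abstains with probability at most $1/10$.

Thus the error $O(n^{-1/2})$ is certified once $n$ exceeds a constant times $r(|\mu^*|)^{-2}$.

**Example 1** (Threshold and Modulo). On the line, a threshold is identifiable, but its Fisher information vanishes as $|\mu|\to\infty$. A periodic quantizer such as $\lfloor x\rfloor \bmod q$ (compare [2]) does not degrade with $|\mu|$, but it confuses $\mu$ with $\mu+q$.

Our friction functions are irregular versions of the second example.

**Definition 4.** We call $\phi$ a *cyclic rounding* if, along every line in some fixed direction, it runs repeatedly through $1,2,\dots,q$ on consecutive intervals whose lengths lie between two positive constants. For $d=1$, this means rounding to an uneven grid and reporting the index modulo $q$.

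### 2.2. Problem Setting 2 – Linear Regression

For a known design matrix $X$ with rows $x_1,\dots,x_n$, we observe $\phi(\langle\omega^*,x_j\rangle+\zeta_j)$ for each $j$. Here $\phi$ is a friction function on $\mathbb R$ and the $\zeta_j$ are independent standard normals. Without friction, the Fisher information about $\omega^*$ is $X^\top X$. We ask how many values suffice to keep a fixed fraction of it while still identifying $\omega^*$.

## 3. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\{y\}$ for the fractional part of $y$. We use Pinsker's inequality $\mathrm{KL}\ge 2\,\mathrm{TV}^2$ and the formula

$$\mathrm{KL}(P\|Q)=\sum_i\Psi(P(i),Q(i)),\qquad \Psi(u,v)=u\log\frac uv-u+v\le\frac{(u-v)^2}{v}. \tag{3.1}$$

The next fact is classical.

**Lemma 5.** *For every $D\ge1$, there is a full-rank lattice $\Lambda\subset\mathbb R^D$ such that $|\ell_1\ell_2\cdots\ell_D|\ge1$ for all nonzero $\ell\in\Lambda$.*

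*Proof:* Take a totally real number field of degree $D$, for instance a subfield of $\mathbb Q(\cos(2\pi/p))$ for a prime $p\equiv1 \pmod{2D}$. Its $D$ real embeddings map its ring of integers onto a lattice. The product of the coordinates of a nonzero point is a field norm, hence a nonzero integer. □

**Remark 1.** Convex level sets will not serve our purpose. Suppose $\phi$ has finitely many level sets, all convex, and choose a separating hyperplane for each pair. There are arbitrarily large balls that miss all these hyperplanes, and $\phi$ is constant on each of them.

At the center $\mu$ of such a ball, let $E$ be the event $\phi(\mu+Z)\neq\phi(\mu)$. The score is $\mathbb E[Z\mid\phi(\mu+Z)]$, so

$$\operatorname{tr}\mathcal I(\mu)\le \mathbb E[|Z|^2;E]+\frac{|\mathbb E[Z;E]|^2}{1-\Pr[E]} .$$

This tends to $0$ as the ball grows. On the other hand, letting $\mu\to\mu^*$ in (2.1) gives $\mathcal I\succeq2\lambda I_d$ everywhere. Hence (2.1) fails for every profile.

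## 4. Mean Estimation

We state the main theorem now and prove it over the next three subsections.

**Theorem 6.** *Let $d\ge1$ and $q\ge2$, and let $r$ be a profile. The following are equivalent.*

*(a) $A:=\int_{\mathbb R^d}r(|x|)^{q-d-1}\,dx$ is finite.*

*(b) Some $q$-valued friction function preserves information up to $r$.*

*(c) For some $q$-valued friction function and some $\lambda>0$,*

$$\mathrm{TV}(P_\mu,P_{\mu^*})\ge\lambda\min\{|\mu-\mu^*|,\ r(|\mu^*|)\}\qquad\text{for all }\mu,\mu^*\in\mathbb R^d. \tag{4.1}$$

*(d) Some $q$-valued friction function allows certified estimation with profile $r$.*

*When (a) holds, a single cyclic rounding satisfies (b), (c) and (d), with constants depending only on $d$, $q$ and $A$.*

### 4.1. Preservation

**Proposition 7.** *If (a) holds, then some $q$-valued cyclic rounding satisfies (4.1), with $\lambda$ depending only on $d$, $q$ and $A$.*

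**Example 2** (Spiral). To see the idea, take $d=1$ and $q=3$, so that $P_\mu$ moves in a triangle. We want it to spiral between two circles, making one turn per unit of $\mu$. Its speed then never vanishes, and it never revisits a point. The gaps between successive turns must be summable, which is condition (a).

In general, we wind $\mathbb R^d$ around a torus of dimension $q-2$. The simplex has one dimension left, and a bounded *height function* in that direction must separate all the near-returns.

Throughout this subsection, $c$ and $C$ denote positive constants depending only on $d,q,A$, and $C_\alpha$ may also depend on a multi-index $\alpha$. Put

$$m=q-d-1,\qquad D=q-2=d+m-1 .$$

Since $r\le1$, condition (a) forces $m\ge1$. Fix $\Lambda\subset\mathbb R^D$ as in Lemma 5, and split its points as $\ell=(\ell^{\parallel},\ell^{\perp})\in\mathbb R^d\times\mathbb R^{m-1}$. Every nonzero $\ell\in\Lambda$ satisfies

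$$|\ell_1|\cdot|\ell^{\parallel}|^{d-1}\cdot|\ell^{\perp}|^{m-1}\ge1 . \tag{4.2}$$

When $m=1$, we have $|\ell^\perp|=0$ and read $0^0$ as $1$. Finally, let $w(x)=r(\max\{|x|-1,0\})$.

**Lemma 8** (Height Function). *There is a Borel function $t:\mathbb R^d\to[0,C]$ such that, for all $x\in\mathbb R^d$ and all $\ell\in\Lambda$ with $\ell_1>0$,*

$$t(x+\ell^{\parallel})-t(x)+|\ell^{\perp}|\ \ge\ w(x)+w(x+\ell^{\parallel}). \tag{4.3}$$

*Proof:* A *chain* consists of points $x_0,\dots,x_n\in\mathbb R^d$, with $n\ge0$, and steps $\ell^{(1)},\dots,\ell^{(n)}\in\Lambda$ such that $\ell^{(i)}_1>0$ and $x_i-x_{i-1}=\ell^{(i)\parallel}$. Define its *cost* and *score* by

$$L=\sum_{i=1}^n|\ell^{(i)\perp}|\qquad\text{and}\qquad\sum_{i=1}^n\big(w(x_{i-1})+w(x_i)\big)-L .$$

Let $t(x)$ be the supremum of the scores of chains ending at $x$. This is a countable supremum of Borel functions, and the chain with $n=0$ shows that $t\ge0$. Once $t$ is known to be finite, appending one step to a chain gives (4.3). It therefore suffices to prove that every chain satisfies

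$$\sum_{i=0}^n w(x_i)\le C+\frac L2. \tag{4.4}$$

For $k\ge0$, define the shell $S_k=\{x:2^k\le1+|x|<2^{k+1}\}$ and let $w_k=\sup_{S_k}w$. We have $w_k\le r(2^{k-1})$ for $k\ge2$. Comparison with the integral in (a) gives the first of the bounds

$$\sum_k2^{kd}w_k^m\le C,\qquad\sum_k(k+1)w_k\le C. \tag{4.5}$$

The second follows because the first implies $w_k\le C2^{-kd/m}$.

For $j\ge0$, consider the points whose first coordinate $u$ satisfies $2^j\le1+|u|<2^{j+1}$. Split them into two *slabs* of index $j$, according to whether $u\ge0$. Each such slab has width $2^j$ and meets $S_k$ only if $k\ge j$. The first coordinate increases along a chain, so the points of the chain in a slab $H$ are consecutive. Let $L_H$ be the cost of the steps between them. Then $\sum_HL_H\le L$.

Fix a slab $H$ of index $j$ and a shell $S_k$. List, in order, the points of the chain in $H\cap S_k$. Two neighbors in this list differ by $\ell^\parallel$, where $\ell\in\Lambda$ is the sum of the steps between them. Here $\ell_1>0$ and $|\ell^\parallel|\le2^{k+2}$. By (4.2) and the weighted AM–GM inequality, for every $\beta>0$,

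$$w_k\le\Big(w_k^m\,2^{(k+2)(d-1)}\ell_1\Big)^{1/m}|\ell^\perp|^{(m-1)/m}\le\beta^{1-m}w_k^m\,2^{(k+2)(d-1)}\ell_1+\beta|\ell^\perp| .$$

Over all pairs of neighbors, the numbers $\ell_1$ add up to at most $2^j$, and the numbers $|\ell^\perp|$ add up to at most $L_H$. Counting the first point of the list separately, we get

$$\sum_{x_i\in H\cap S_k}w(x_i)\le w_k+C\beta^{1-m}\,2^{j-k}\,2^{kd}w_k^m+\beta L_H .$$

Now choose $\beta=\tfrac12(1-2^{-1/m})\,2^{-(k-j)/m}$. These values sum to $1/2$ over $k\ge j$, and the middle term becomes at most $C\,2^{-(k-j)/m}\,2^{kd}w_k^m$. Summing over all slabs and shells,

$$\sum_iw(x_i)\le2\sum_k(k+1)w_k+C\sum_k2^{kd}w_k^m+\frac L2 .$$

With (4.5), this proves (4.4). □

Inequality (4.3) is linear in $t$, so we can smooth it by convolution. Let $\kappa$ be the probability density proportional to $\exp(-\sqrt{1+|x|^2})$. It satisfies $\kappa(x+z)\le e^{|z|}\kappa(x)$ and $|\partial^\alpha\kappa|\le C_\alpha\kappa$. Set $\tau=t*\kappa$, so that $|\partial^\alpha\tau|\le C_\alpha$, and define

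$$\rho(x,y)=\operatorname{dist}\big((y-x,0),\Lambda\big)+|\tau(y)-\tau(x)| .$$

This is the distance between $x$ and $y$ after winding them around $\mathbb R^D/\Lambda$ and lifting them by $\tau$.

**Lemma 9.** *For all $x,y,z\in\mathbb R^d$ and every multi-index $\alpha$:*

1. $\rho(x,y)\ge c\min\{|x-y|,\ r(|x|)\}$;
2. $\rho(x+z,y+z)\le Ce^{|z|}\rho(x,y)$;
3. $|\partial^\alpha\tau(y)-\partial^\alpha\tau(x)|\le C_\alpha\,\rho(x,y)$.

*Proof:* For $\ell\in\Lambda$, put

$$V_\ell(x)=\operatorname{sgn}(\ell_1)\big(\tau(x+\ell^\parallel)-\tau(x)\big)+|\ell^\perp| ,$$

so that $V_0=0$. We have $V_\ell=v_\ell*\kappa$, where $v_\ell$ is the same expression with $t$ in place of $\tau$. For $\ell\ne0$, Lemma 8 gives $v_\ell\ge w$. (If $\ell_1<0$, apply it to $x+\ell^\parallel$ and $-\ell$.) The properties of $\kappa$ now give, for every $\ell$,

$$0\le V_\ell(x+z)\le e^{|z|}V_\ell(x),\qquad|\partial^\alpha V_\ell|\le C_\alpha V_\ell . \tag{4.6}$$

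Since $w\ge r(|x|)$ on the unit ball around $x$, we also have $V_\ell(x)\ge c\,r(|x|)$ for $\ell\neq0$.

Given $x$ and $y$, let $\ell$ be a lattice point nearest to $(y-x,0)$, at distance $h$. Then $|y-x-\ell^\parallel|\le h$ and $|\ell^\perp|\le h$. Each $\partial^\alpha\tau$ is Lipschitz, so for every $z$,

$$\Big|\,|\partial^\alpha\tau(y+z)-\partial^\alpha\tau(x+z)|-|\partial^\alpha V_\ell(x+z)|\,\Big|\le C_\alpha h. \tag{4.7}$$

Taking $\alpha=0$ yields

$$c\,\big(h+V_\ell(x+z)\big)\le\rho(x+z,y+z)\le C\,\big(h+V_\ell(x+z)\big). \tag{4.8}$$

If $\ell=0$ then $h=|x-y|$, and otherwise $V_\ell(x)\ge c\,r(|x|)$. This proves the first claim. The second follows from (4.6) and (4.8), and the third from (4.6)–(4.8) with $z=0$. □

For a scalar or vector function $f$ on $\mathbb R^d$, define the norm

$$\|f\|=\sup_x|f(x)|+\sup_{x\ne y}\frac{|f(x)-f(y)|}{\rho(x,y)} .$$

It is submultiplicative, and the norm of a pointwise integral or series is at most the integral or sum of the norms. Lemma 9 gives

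$$\|f(\cdot+z)\|\le Ce^{|z|}\|f\|,\qquad\|\partial^\alpha\tau\|\le C_\alpha. \tag{4.9}$$

Next we place the thickened torus inside the simplex.

**Lemma 10.** *There are a constant $c_0=c_0(d,q,A)>0$ and a smooth map $p:\mathbb R^d\to\mathbb R^q$ such that $\sum_ip_i=1$, $\ p_i\ge1/(2q)$, $\ \|\partial^\alpha p\|\le C_\alpha$ for all $\alpha$, and*

$$|p(x)-p(y)|\ge c_0\,\rho(x,y)\qquad\text{for all }x,y.$$

*Proof:* Let $\xi_1,\dots,\xi_D$ be the dual basis of a fixed basis of $\Lambda$, and put $\theta_j(x)=2\pi\langle\xi_j,(x,0)\rangle$. Let $u_0=\tau/M$, where the constant $M$ is chosen so that $|u_0|\le1$. Define real functions $u_j,G_j$ recursively by

$$u_j+\mathrm iG_j=(2^j+u_{j-1})\,e^{\mathrm i\theta_j},\qquad j=1,\dots,D .$$

Set $G=(G_1,\dots,G_D,u_D)$, which takes values in $\mathbb R^{q-1}$.

By induction, $|u_j|\le2^{j+1}-1$, so $2^j+u_{j-1}\ge1$. The maps $\zeta\mapsto|\zeta|$ and $\zeta\mapsto\zeta/|\zeta|$ are Lipschitz on $\{|\zeta|\ge1\}$. Hence $u_{j-1}$ and $e^{\mathrm i\theta_j}$ are Lipschitz functions of $(u_j,G_j)$. Working down from $j=D$ gives

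$$|\tau(x)-\tau(y)|+\sum_j|e^{\mathrm i\theta_j(x)}-e^{\mathrm i\theta_j(y)}|\le C\,|G(x)-G(y)| .$$

The numbers $(\theta_j(y)-\theta_j(x))/2\pi$ are the coordinates of $(y-x,0)$ in the basis of $\Lambda$. The sum over $j$ is therefore within constant factors of $\operatorname{dist}((y-x,0),\Lambda)$. This shows both that $|G(x)-G(y)|\ge c\rho(x,y)$ and that $\|e^{\pm\mathrm i\theta_j}\|\le C$.

Each $\partial^\alpha G$ is a polynomial in the $e^{\pm\mathrm i\theta_j}$ and in $\tau$ and its derivatives, so $\|\partial^\alpha G\|\le C_\alpha$. Take $(p_1,\dots,p_{q-1})=(1/q,\dots,1/q)+\eta G$ for a small constant $\eta>0$, and let $p_q=1-\sum_{i<q}p_i$. □

It remains to realize $p$, up to an error that is small in $\|\cdot\|$, as the output distribution of a deterministic friction function.

*Proof of Proposition 7:* We first account for the noise. For $s\in(0,1]$, let $p^s(x)=\mathbb E\,p(x+sZ)$. Then

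$$p^s(x)-p(x)=s\,\mathbb E\int_0^1(Z\cdot\nabla)p(x+usZ)\,du .$$

By (4.9), $\|p^s-p\|\le Cs\,\mathbb E[|Z|e^{|Z|}]$. Fix $s=s(d,q,A)$ so that this is at most $c_0/4$. Let $\gamma$ be the density of $sZ$.

Since the $\xi_j$ span $\mathbb R^D$, one of them has $a:=\xi_j^\parallel\ne0$. Let $b_i=p_1+\dots+p_i$, with $b_0=0$. For a large integer $N$, define

$$\phi_0(x)=i\quad\Longleftrightarrow\quad b_{i-1}(x)\le\{N\langle a,x\rangle\}<b_i(x).$$

Let $Q_x$ be the law of $\phi_0(x+sZ)$. We claim that

$$\|Q-p^s\|\le C/N. \tag{4.10}$$

Put $\psi_i(x)=\langle a,x\rangle-b_i(x)/N$, and let $\partial$ denote the derivative along $a/|a|^2$. For large $N$, we have $\partial\psi_i\in[1/2,3/2]$ everywhere. For $b\in[0,1]$, the identity $\mathbb 1[\{y\}<b]-b=\{y-b\}-\{y\}$ holds, and it gives

$$\mathbb 1[\phi_0=i]-p_i=\{N\psi_i\}-\{N\psi_{i-1}\}. \tag{4.11}$$

The series $\{y\}-\frac12=-\sum_{n\ne0}e^{2\pi\mathrm iny}/(2\pi\mathrm in)$ converges for $y\notin\mathbb Z$, and its symmetric partial sums are uniformly bounded. The set where $N\psi_i\in\mathbb Z$ is null. Fix $i$ and write $\psi=\psi_i$. Dominated convergence gives

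$$\mathbb E\{N\psi(x+sZ)\}-\frac12=-\sum_{n\ne0}\frac{J_n(x)}{2\pi\mathrm in},\qquad J_n(x)=\int\gamma(z)\,e^{2\pi\mathrm inN\psi(x+z)}\,dz .$$

Let $g=1/\partial\psi$. Two integrations by parts yield

$$J_n(x)=\frac{-1}{(2\pi nN)^2}\sum_{k=0}^2\int\partial^k\gamma(z)\,\big(f_k\,e^{2\pi\mathrm inN\psi}\big)(x+z)\,dz,$$

where $f_0=(\partial g)^2+g\,\partial^2g$, $\ f_1=3g\,\partial g$ and $f_2=g^2$.

The map $u\mapsto1/u$ is Lipschitz on $[1/2,3/2]$, so Lemma 10 gives $\|g\|\le C$ uniformly in $N$. The derivatives of $g$ are polynomials in $g$, $1/N$ and derivatives of $b_i$, so $\|f_k\|\le C$ as well. Moreover,

$$e^{2\pi\mathrm inN\psi}=(e^{\mathrm i\theta_j})^{nN}\,(e^{-2\pi\mathrm ib_i})^{n}$$

is a product of $|n|(N+1)$ factors, each of modulus one and norm at most $C$. Lipschitz constants add over such a product, so its norm is at most $C|n|N$.

Since $\int|\partial^k\gamma(z)|e^{|z|}dz\le C$, equation (4.9) now gives $\|J_n\|\le C/(|n|N)$. Summing over $n$ and using (4.11) proves (4.10).

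Fix $N=N(d,q,A)$ so that $\|Q-p^s\|\le c_0/4$. Then $|Q_x-Q_y|\ge\frac12c_0\,\rho(x,y)$. Finally, set $\phi(x)=\phi_0(sx)$, so that $P_\mu=Q_{s\mu}$. By Lemma 9 and the monotonicity of $r$,

$$\mathrm{TV}(P_\mu,P_{\mu^*})\ge c\min\{s|\mu-\mu^*|,\ r(s|\mu^*|)\}\ge cs\min\{|\mu-\mu^*|,\ r(|\mu^*|)\}.$$

To see that $\phi$ is a cyclic rounding, note that $\phi_0=i$ exactly where $N\psi_i<n\le N\psi_{i-1}$ for some integer $n$. We have $N\psi_{i-1}-N\psi_i=p_i\in[\frac1{2q},1]$ and $N\psi_q=N\psi_0-1$. Parametrize a line parallel to $a$ by $\langle a,x\rangle$. Along it, each $N\psi_i$ increases at a rate between $N/2$ and $3N/2$. The values therefore appear in cyclic order, on parameter intervals of length between $1/(3qN)$ and $2/N$. □

### 4.2. Non-Preservation

The converse is a packing argument. Some care is needed near the boundary of the simplex, where the divergence can be much larger than the squared Hellinger distance.

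**Proposition 11.** *If a $q$-valued friction function preserves information up to $r$, then (a) holds.*

*Proof:* Here constants may depend on $\phi$ and $\lambda$. We may discard values whose level sets are null, because (a) for a smaller $q$ implies (a) for a larger one. At least two values remain, by (2.1).

Suppose the integral diverges. Put $m=q-d-1$ and $r_k=\min\{r(2^{k+1}),\,2^{-k/q}\}$. Then

$$\sum_k2^{kd}r_k^m=\infty. \tag{4.12}$$

This is immediate for $m\le0$. For $m\ge1$, the series $\sum_k2^{kd}r(2^{k+1})^m$ diverges by monotonicity, and every term changed by taking the minimum is still at least $1$.

We consider only large $k$. Let $X_k$ be the set of points $\mu\in r_k\mathbb Z^d$ with $2^k+1\le|\mu|\le2^{k+1}$. Then $|X_k|\ge c\,(2^k/r_k)^d$, and (2.1) gives

$$\mathrm{KL}(P_\mu\|P_{\mu^*})\ge\lambda r_k^2\qquad\text{for }\mu^*\in X_k,\quad\mu\in\textstyle\bigcup_jX_j,\quad\mu\ne\mu^*. \tag{4.13}$$

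Call $\mu\in X_k$ *interior* if every coordinate of $P_\mu$ is at least $r_k^2$, and *marginal* otherwise. Let $I_k$ and $M_k$ be the numbers of points of each kind.

*Interior points.* Let $\mu^*\in X_k$ be interior, and let $\mu$ be as in (4.13). If $|\sqrt{P_\mu}-\sqrt{P_{\mu^*}}|\le r_k$, then $\sqrt{P_\mu}\le2\sqrt{P_{\mu^*}}$ in every coordinate, and (3.1) gives

$$\mathrm{KL}(P_\mu\|P_{\mu^*})\le9\,\big|\sqrt{P_\mu}-\sqrt{P_{\mu^*}}\big|^2 .$$

So in all cases $|\sqrt{P_\mu}-\sqrt{P_{\mu^*}}|\ge\beta r_k$, where $\beta=\min\{1,\sqrt\lambda/3\}$. Hence the open balls of radius $\beta r_k/2$ around $\sqrt{P_{\mu^*}}$ are disjoint, over all $k$ and all interior $\mu^*\in X_k$. Their centers lie on the unit sphere of $\mathbb R^q$. Comparing areas on that sphere gives $\sum_kI_kr_k^{q-1}<\infty$.

*Marginal points.* Each level set has positive measure inside some fixed ball. Therefore $P_\mu(i)\ge\exp(-C4^k)$ for all $\mu\in X_k$ and all $i$. Put $h=\eta r_k$ for a small constant $\eta$. Cut the interval $[\exp(-C4^k),1]$ into pieces at the points $h^24^{-j}$ for $1\le j\le k$, and at the points $(jh)^2$ for $j\ge1$.

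If $u$ and $v$ lie in the same piece, then $|u-v|\le2h$. Also $\Psi(u,v)\le C_1h^2$, with $C_1$ independent of $k$ and $\eta$:

- below $h^24^{-k}$, use $\Psi(u,v)\le u\log(1/v)+v$;
- between $h^24^{-k}$ and $h^2$, use $u/v\le4$;
- above $h^2$, use (3.1), which gives $\Psi(u,v)\le9h^2$.

For fixed $\eta$, there are $O(k+1/r_k)$ pieces, and only $O(k)$ of them meet $[0,r_k^2)$.

For each marginal $\mu\in X_k$, record the index of a largest coordinate of $P_\mu$ and the pieces containing the other $q-1$ coordinates. The largest coordinate is at least $1/q>r_k^2$, so one of the recorded pieces meets $[0,r_k^2)$. There are thus $O(k(k+1/r_k)^{q-2})$ possible records.

If two points share a record, their largest coordinates differ by at most $2qh$. By (3.1), their divergence is then at most $(qC_1+4q^3)\eta^2r_k^2$. For small $\eta$ this contradicts (4.13), so all records are distinct. Hence

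$$M_kr_k^{q-1}\le C\,kr_k(1+kr_k)^{q-2},$$

which is summable because $r_k\le2^{-k/q}$.

Together, the two cases give $\sum_k|X_k|r_k^{q-1}<\infty$. But $|X_k|r_k^{q-1}\ge c\,2^{kd}r_k^m$, which contradicts (4.12). □

### 4.3. Algorithm

Assume (a), and let $\phi$ and $\lambda$ come from Proposition 7. The following algorithm uses no bound on the mean.

> **Algorithm 1** Certified Mean Estimation
>
> **Input:** accuracy $\varepsilon\in(0,1]$, failure probability $\delta\in(0,1)$.
>
> 1. Draw $n=\lceil8(q+\log(1/\delta))/(\lambda\varepsilon)^2\rceil$ samples, with empirical distribution $\widehat P$.
> 2. Take a maximal $(\lambda\varepsilon/4)$-separated subset $\mathcal G$ of $K=\{\nu:r(|\nu|)\ge\varepsilon\}$.
> 3. Return any $\nu\in\mathcal G$ with $\mathrm{TV}(\widehat P,P_\nu)\le\lambda\varepsilon/2$. If there is none, abstain.

**Proposition 12.** *For every $\mu^*$, the following both hold with probability at least $1-\delta$: any returned point is within $\varepsilon$ of $\mu^*$, and a point is returned if $\varepsilon\le r(|\mu^*|)$. The algorithm evaluates $P_\nu$ at $O(\varepsilon^{-(q-1)})$ points.*

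*Proof:* The set $K$ is empty or a ball of volume at most $A\varepsilon^{-m}$. Hence $|\mathcal G|=O(\varepsilon^{-m-d})=O(\varepsilon^{-(q-1)})$.

By Hoeffding's inequality and a union bound over the $2^q$ sets of values, $\mathrm{TV}(\widehat P,P_{\mu^*})\le\lambda\varepsilon/4$ with probability at least $1-\delta$. Assume this event.

A returned point $\nu$ satisfies $\mathrm{TV}(P_{\mu^*},P_\nu)<\lambda\varepsilon$ and $r(|\nu|)\ge\varepsilon$. Applying (4.1) with center $\nu$ gives $|\nu-\mu^*|<\varepsilon$.

If $\mu^*\in K$, then some $\nu\in\mathcal G$ is within $\lambda\varepsilon/4$ of $\mu^*$. By data processing, $\mathrm{TV}(P_\nu,P_{\mu^*})\le|\nu-\mu^*|$, so this $\nu$ passes the test in step 3. □

Proposition 12 counts evaluations of $P_\nu$. We make no claim about the time needed for one evaluation.

*Proof of Theorem 6:* Proposition 7 gives (a)⇒(c), Pinsker's inequality gives (c)⇒(b), and Proposition 11 gives (b)⇒(a). Proposition 12 with $\delta=1/10$ gives (a)⇒(d), for the same cyclic rounding.

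For (d)⇒(b), let $\mu\ne\mu^*$ and run the rule with $\varepsilon=\min\{|\mu-\mu^*|/3,\ r(|\mu^*|)\}$. It returns a point within $\varepsilon$ of $\mu^*$ with probability at least $0.8$ under $\mu^*$, and at most $0.1$ under $\mu$. Pinsker's inequality for the product measures gives

$$\frac{C}{\varepsilon^2}\,\mathrm{KL}(P_\mu\|P_{\mu^*})\ge2\,(0.7)^2,$$

which implies (2.1). □

**Corollary 13.** *An identifiable $q$-valued friction function on $\mathbb R^d$ with $\mathcal I(\mu)\succeq\lambda I_d$ for some $\lambda>0$ and all $\mu$ exists if and only if $q\ge d+2$.*

*Proof:* If $q\ge d+2$, the profile $r(u)=(1+u)^{-d-1}$ satisfies (a). Inequality (4.1) gives identifiability. It also gives $\sum_i|\partial_vP_\mu(i)|\ge2\lambda$ for every unit vector $v$. By Cauchy–Schwarz, $v^\top\mathcal I(\mu)v\ge4\lambda^2$.

Conversely, discard null level sets and let $F(\mu)=2\sqrt{P_\mu}$. This is a smooth injection into a sphere of dimension $q-1$, and its Jacobian matrix $J$ satisfies $J^\top J=\mathcal I$. Hence $q-1\ge d$. If $q-1=d$, then by change of variables the image has area $\int\sqrt{\det\mathcal I(\mu)}\,d\mu=\infty$, which is impossible. □

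**Corollary 14.** *Let $m=q-d-1\ge1$ and $\beta\ge0$. Some $q$-valued friction function allows certified estimation with profile*

$$r(u)=(1+u)^{-d/m}\log^{-\beta}(e+u)$$

*if and only if $\beta>1/m$.*

*Proof:* In polar coordinates, (a) is equivalent to $\int_2^\infty du/(u\log^{\beta m}u)<\infty$. □

For example, take three values on the line and any $\eta>0$. A suitable rounding certifies the error $O(n^{-1/2})$ once $n$ is of order $|\mu^*|^2\log^{2+\eta}|\mu^*|$, for large $|\mu^*|$. No three-valued friction function does so with $\eta=0$.

## 5. Linear Regression

In regression the friction acts on a scalar, so the number of values does not grow with the dimension.

**Proposition 15.** *There are a three-valued cyclic rounding $\phi$ on $\mathbb R$ and an absolute constant $\lambda>0$ with the following property. In every dimension and for every design $X$ of full column rank, $\omega^*$ is identifiable, and the Fisher information is at least $\lambda X^\top X$ at every $\omega^*$. No two-valued friction function has this property.*

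*Proof:* Take the cyclic rounding from the proof of Corollary 13, with $d=1$ and $q=3$. The law of the $j$-th observation is $P_{\langle\omega^*,x_j\rangle}$, which determines $\langle\omega^*,x_j\rangle$. The joint law thus determines $X\omega^*$, and hence $\omega^*$. By independence and the chain rule, the Fisher information is

$$\sum_j\mathcal I(\langle\omega^*,x_j\rangle)\,x_jx_j^\top\succeq\lambda X^\top X .$$

The $1\times1$ design $X=(1)$ is Mean Estimation on the line, so Corollary 13 rules out two values. □

## 6. Open Problems

- Does the integral test remain true when the radius is not a monotone function of $|\mu^*|$? Lemma 8 relies on grouping points of similar radius into dyadic shells.
- Can the logarithm in Corollary 14 be removed for estimators that must be accurate once $n$ is large enough, but need not recognize when that happens?
- For $q=d+2$, what is the best constant in Corollary 13 as $d$ grows?
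- What replaces Theorem 6 when the covariance matrix is also unknown?
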